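\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Sh}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Limits of Reciprocal Integrability:\\
Null Shadows and Dini--Nikodym Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

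\begin{document}
\maketitle

\begin{abstract}
Let \(U\) be a uniform point of \(\Sp\), \(p\geq2\), and call a probability
measure \(\mu\) on the sphere admissible if
\[
  I_\mu(U)=\int\frac{\mu(\mathrm da)}{|a^\top U|}<\infty
  \quad\text{almost surely}.
\]
This is the hypothesis under which Liu extended the Beta incidence law to
infinite hyperplane arrangements. We prove that all probability measures on a
compact set are admissible exactly when almost every central hyperplane
misses the set. Each admissible measure is carried by countably many such
sets.

For \(p\geq3\), this equivalence has no approximate version. Given
\(0<\varepsilon\leq1/2\), we construct a compact set that meets every central
hyperplane, and a single event of probability at least \(1-\varepsilon\) over
which \(I_\mu\) has integral \(O(1/\varepsilon)\) for every probability
measure \(\mu\) on the set. A matching lower bound shows that the order
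\(1/\varepsilon\) is optimal.

On the circle, admissibility is equivalent to the existence of finite-entropy
covers by arcs of arbitrarily small total length. For \(p\geq3\), the
corresponding covering condition is sufficient but not necessary. Finally, an
admissible measure and a measure with \(I_\mu\equiv\infty\) can have equal pair
energies for every nonnegative kernel depending only on distance.
\end{abstract}

\section{Introduction}

Let \(p\geq2\), let \(\sigma\) be Haar probability on \(\Sp\), and let
\(U\sim\sigma\). For a Borel probability measure \(\mu\) on \(\Sp\), put
\[
  I_\mu(u)=\int\frac{\mu(\mathrm da)}{|a^\top u|},
  \qquad
  g_\mu(u)=\int\frac{a}{a^\top u}\,\mu(\mathrm da),
\]
the second integral being defined where the first is finite. We call \(\mu\)
\emph{admissible} if \(I_\mu(U)<\infty\) almost surely. Liu
\cite[Theorem~7.1]{Liu} proved that every admissible measure satisfies
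\begin{equation}\label{eq:beta}
  \|g_\mu(U)\|^{-2}\sim
  \operatorname{Beta}\Bigl(\frac12,\frac{p-1}2\Bigr).
\end{equation}
For finitely supported \(\mu\), this is a form of the Pillai--Meng identity
\cite{PM}. The reach of Liu's theorem is the class of admissible measures, and
our subject is how large that class is.

The \emph{shadow} of a set \(A\subset\Sp\) is
\[
  \Sh(A)=\{u\in\Sp: a^\top u=0\text{ for some }a\in A\}.
\]
Section~8 of \cite{Liu} gives three sufficient conditions for admissibility:
atomic weights of finite entropy, a compact support with null shadow, and a
criterion that glues the two. Compact sets of zero length have null shadow.
The necessary conditions given there are that almost every planar phase
projection be singular and that no part of the measure be absolutely
continuous on a regular arc. The first open problem of
\cite[Section~10]{Liu} asks for an energy or capacity criterion, and for the
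boundary among carriers of positive finite length. The third asks for a
characterization on the circle.

Our approach is to exchange the two variables. We fix an event \(E\) and study
the potential that \(E\) creates on the space of directions. A lower bound for
this potential limits the admissible class, and a construction shows that the
bound is attained. The results are as follows.

\begin{enumerate}
\item The null-shadow condition cannot be weakened. Every compact set with
  shadow of positive measure carries an inadmissible countable arrangement.
  For compact sets of finite length and \(p\geq3\), the dividing property is
  pure unrectifiability.
\item A probability measure has the same null sets as some admissible measure
  if and only if it is carried by countably many compact sets with null
  shadow. For \(p\geq3\), this is strictly stronger than singularity of almost
  every phase projection.
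\item For \(p\geq3\), the failure in (i) can be confined to an event of
  arbitrarily small probability \(\varepsilon\), even when the shadow is the
  whole sphere. For such sets, the best possible uniform bound on the integral
  of \(I_\mu\) off that event has exact order \(1/\varepsilon\).
\item For \(p=2\), a measure is admissible exactly when it has finite-entropy
  covers by arcs of arbitrarily small total length. This solves the third
  problem. For \(p\geq3\), the corresponding covering condition fails for some
  admissible countable arrangements.
\item In every dimension \(p\geq2\), the pair energies of all distance kernels
  together do not determine admissibility. For \(p=3\), no capacity with
  diffeomorphism-invariant null sets describes the compact sets on which all
  measures are admissible. In these two senses, the criterion requested in the
  first problem does not exist.
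\end{enumerate}

Items (i) and (iii) can be read as facts about a random series. Given unit
vectors \(a_1,a_2,\ldots\), we have
\begin{equation}\label{eq:series}
  \sum_j\frac{w_j}{|a_j^\top U|}<\infty
  \ \text{ a.s., for each probability vector }w
  \quad\Longleftrightarrow\quad
  \inf_j|a_j^\top U|>0\ \text{ a.s.}
\end{equation}
Yet for \(p\geq3\) there is a sequence for which the infimum vanishes at
\emph{every} point of the sphere, while the series converges with probability
at least \(0.99\) whatever the weights.

Several of the tools are classical. The passage from almost-sure finiteness to
a uniform bound on a large set is a case of Nikishin's principle \cite{Nk}. The
second-moment estimate is that of Kaufman \cite{Ka} and C\'ordoba \cite{Co}.
The construction for (iii) is a quantitative relative of Nikodym's set
\cite{Ni}, and its sources are discussed in Section~\ref{sec:history}. Measures
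with singular projections were recently studied by Tasso \cite{Ta}; by (ii),
admissibility is a more restrictive property, even up to a change of density.
The example in (v) is a homometric pair in the sense of Patterson \cite{Pa}.
Compare Bourgain and Kozma \cite{BK}, who showed that Fourier moduli do not
determine a winding number.

Section~\ref{sec:potential} introduces the potential and states the extremal
theorem. Section~\ref{sec:lower} proves its lower bound, and
Section~\ref{sec:carriers} deduces (i) and (ii). The matching example is built
in Section~\ref{sec:construction}. Sections~\ref{sec:entropy}
and~\ref{sec:energy} treat entropy and energy, respectively.

\section{The dual potential}\label{sec:potential}

\subsection{Definition and belt estimates}

The letters \(c,C\) denote positive constants that depend only on \(p\) and may
change from line to line. For a Borel set \(E\subset\Sp\), define
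\[
  V_E(a):=\int_E\frac{\sigma(\mathrm du)}{|a^\top u|}\in[0,\infty].
\]
Fatou's lemma shows that \(V_E\) is lower semicontinuous, so an upper bound for
\(V_E\) on a set also holds on its closure. By Tonelli's theorem, every finite
positive measure \(\mu\) satisfies
\begin{equation}\label{eq:duality}
  \int_E I_\mu\dd\sigma=\int V_E\dd\mu .
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{eq:dyadic}
  \sum_{k\geq0}2^k\,\mathbf 1\{x\leq2^{-k}\}\leq\frac2x,
  \qquad x\geq0 .
\end{equation}
Write \(B(a,r)=\{u:|a^\top u|\leq r\}\) and
\(d(a,b)=\min\{\|a-b\|,\|a+b\|\}\).

\begin{lemma}[One and two belts]\label{lem:belts}
For \(a,b\in\Sp\) and \(0<r\leq1\),
\[
  cr\leq\sigma(B(a,r))\leq Cr,
  \qquad
  \int_{|a^\top u|\geq r}\frac{\sigma(\mathrm du)}{|a^\top u|}
  \leq C\log\frac er,
  \qquad
  \sigma\bigl(B(a,r)\cap B(b,r)\bigr)\leq\frac{Cr^2}{d(a,b)} .
\]
\end{lemma}

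\begin{proof}
The density of \(a^\top U\) is continuous and positive near zero. This gives
the first estimate, and dyadic summation gives the second. The third follows
from the first when \(d:=d(a,b)\leq10r\). Otherwise choose the sign of \(b\) so
that \(d=\|a-b\|\leq\sqrt2\leq\|a+b\|\). The vectors
\(e_1=(a+b)/\|a+b\|\) and \(e_2=(a-b)/d\) are orthonormal. On the intersection
of the belts,
\[
  |e_1^\top u|\leq\sqrt2\,r\leq\tfrac15,
  \qquad
  |e_2^\top u|\leq2r/d\leq\tfrac15 .
\]
For \(p=2\) no such \(u\) exists. For \(p\geq3\) the pair
\((e_1^\top U,e_2^\top U)\) has a bounded density on \([-1/5,1/5]^2\).
\end{proof}

\subsection{The extremal theorem}

\begin{theorem}[Sharp Dini--Nikodym bound]\label{thm:main}
Let \(p\geq3\) and \(0<\varepsilon\leq1/2\).
\begin{enumerate}
\item There are a compact set \(K\) and a Borel set \(E\) in \(\Sp\) such that
  \[
    \Sh(K)=\Sp,\qquad \sigma(E)\geq1-\varepsilon,\qquad
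    \sup_KV_E\leq C/\varepsilon .
  \]
  Hence every probability measure \(\mu\) on \(K\) satisfies
  \(\int_EI_\mu\dd\sigma\leq C/\varepsilon\) and
  \(\sigma\{I_\mu=\infty\}\leq\varepsilon\).
\item If \(K\) is compact, \(\Sh(K)=\Sp\), and \(E\) is a Borel set with
  \(\sigma(E)\geq1-\varepsilon\), then \(\sup_KV_E\geq c/\varepsilon\).
\end{enumerate}
\end{theorem}

\begin{remark}[No such example on the circle]
If \(p=2\) and \(V_E(a)<\infty\), then by \eqref{eq:dyadic} neither unit vector
orthogonal to \(a\) is a density point of \(E\). Finiteness of \(V_E\) on \(K\)
therefore forces \(\sigma(E\cap\Sh(K))=0\).
\end{remark}

\section{The lower bound}\label{sec:lower}

Choose a direction of \(K\) orthogonal to each point of the shadow. The
following proof observes that \(V_E\) controls the energy of the resulting
distribution of directions. The conclusion involves two events, and the size of
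the second potential does not enter it.

\begin{theorem}[Two-event inequality]\label{thm:two}
Let \(p\geq2\), let \(K\subset\Sp\) be compact, and let \(E,F\) be Borel sets.
Suppose that \(V_E\leq A<\infty\) on \(K\) and that \(V_F\) is bounded on
\(K\). Then
\begin{equation}\label{eq:two}
  \sigma\bigl(E\cap\Sh(K)\bigr)\leq CA\,\sigma(F^c).
\end{equation}
\end{theorem}

\begin{proof}
The set \(\{(u,a)\in\Sp\times K:a^\top u=0\}\) is compact, so there is a Borel
map \(\varphi:\Sh(K)\to K\) with \(\varphi(u)^\top u=0\). Let \(\nu\) be the
image under \(\varphi\) of \(\sigma\) restricted to \(E\cap\Sh(K)\). Its mass
is \(m=\sigma(E\cap\Sh(K))\). For \(b\in K\),
\[
  |b^\top u|=|(b\pm\varphi(u))^\top u|\leq d(b,\varphi(u)).
\]
Consequently
\begin{equation}\label{eq:energy}
  \int\frac{\nu(\mathrm da)}{d(a,b)}\leq V_E(b)\leq A,
  \qquad b\in K.
\end{equation}
Put \(X_k(u)=2^k\nu\{a:|a^\top u|\leq2^{-k}\}\). Lemma~\ref{lem:belts} and
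\eqref{eq:energy} give
\[
  \int X_k\dd\sigma\geq cm,
  \qquad
  \int X_k^2\dd\sigma
  \leq C\iint\frac{\nu(\mathrm da)\,\nu(\mathrm db)}{d(a,b)}\leq CAm .
\]
On the other hand, \eqref{eq:duality} and \eqref{eq:dyadic} give
\(\sum_k\int_FX_k\dd\sigma\leq2\int V_F\dd\nu<\infty\). Thus
\(\int_FX_k\dd\sigma\to0\), and the Cauchy--Schwarz inequality yields
\[
  cm\leq\liminf_{k\to\infty}\int_{F^c}X_k\dd\sigma
  \leq\{CAm\,\sigma(F^c)\}^{1/2}.
\]
This proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
If \(A=\sup_KV_E\) is finite, take \(F=E\) in \eqref{eq:two} to obtain
\(1/2\leq CA\varepsilon\).
\end{proof}

\begin{corollary}[Exhaustion forces a null shadow]\label{cor:exhaust}
Let \(K\) be compact. If there are Borel sets \(F_j\) with \(\sigma(F_j)\to1\)
such that each \(V_{F_j}\) is bounded on \(K\), then \(\sigma(\Sh(K))=0\).
\end{corollary}

\begin{proof}
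Apply \eqref{eq:two} with \(E=F_i\) and \(F=F_j\). Letting \(j\to\infty\) gives
\(\sigma(F_i\cap\Sh(K))=0\). Now let \(i\to\infty\).
\end{proof}

\section{Carriers of admissible arrangements}\label{sec:carriers}

\subsection{Null shadow is the exact universal condition}

The entropy theorem \cite[Theorem~8.4]{Liu} fixes the weights and lets the
directions vary. Here we fix the directions and let the weights vary.

\begin{theorem}[Universal carriers]\label{thm:carrier}
Let \(p\geq2\), let \(A\subset\Sp\) be nonempty, and let \(K\) be its closure.
The following are equivalent.
\begin{enumerate}
\item \(\sigma(\Sh(K))=0\).
\item Every probability measure on \(K\) is admissible.
\item Every probability measure \(\sum_jw_j\delta_{a_j}\) with all \(a_j\in A\)
  is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
If \(u\notin\Sh(K)\), then \(\min_K|a^\top u|>0\). Hence (i) implies (ii), as in
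\cite[Corollary~8.7]{Liu}. Clearly (ii) implies (iii).

Assume (iii), and let \(\mathcal M\) be the convex set of finitely supported
probability measures on \(A\). We first claim that
\(\sup_{\mu\in\mathcal M}\sigma\{I_\mu>t\}\to0\) as \(t\to\infty\). Otherwise
there are \(\eta>0\) and \(\mu_j\in\mathcal M\) with
\(\sigma\{I_{\mu_j}>4^j\}\geq\eta\) for all \(j\geq1\). The upper limit of
these events has measure at least \(\eta\). On it, the measure
\(\mu=\sum_j2^{-j}\mu_j\) has \(I_\mu=\infty\), contradicting (iii). Integrating
the claim over \(0<t<\lambda\) gives
\[
  \Gamma(\lambda):=\sup_{\mu\in\mathcal M}\int\min\{I_\mu,\lambda\}\dd\sigma
  =o(\lambda),\qquad\lambda\to\infty .
\]

Fix \(\lambda>0\), and let \(\mathcal F\) be the weak-* compact convex set
\(\{f\in L^\infty(\sigma):0\leq f\leq1\}\). For \(n\geq1\), define
\[
  \Psi_n(f,\mu)
  =\iint\min\{n,|a^\top u|^{-1}\}f(u)\,\sigma(\mathrm du)\,\mu(\mathrm da)
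   +\lambda\int(1-f)\dd\sigma .
\]
This function is finite, affine in each variable, and continuous in the
variable that ranges over a compact set. Under these hypotheses the minimax
theorem \cite{Fan} allows minimum and supremum to be exchanged. Minimizing
pointwise in \(u\) then gives
\[
  \min_{f\in\mathcal F}\sup_{\mu\in\mathcal M}\Psi_n(f,\mu)
  =\sup_{\mu\in\mathcal M}\min_{f\in\mathcal F}\Psi_n(f,\mu)
  \leq\Gamma(\lambda).
\]
The sets \(\{f:\sup_\mu\Psi_n(f,\mu)\leq\Gamma(\lambda)\}\) are therefore
nonempty. They are compact and decrease with \(n\), so they have a common
element \(f\), which we take to be Borel. Put \(F=\{f\geq1/2\}\). Testing with
point masses and using monotone convergence, we obtain
\[
  V_F\leq2\Gamma(\lambda)\ \text{ on }A,
  \qquad
  \sigma(F^c)\leq2\Gamma(\lambda)/\lambda .
\]
The first bound extends to \(K\), and the second tends to zero as
\(\lambda\to\infty\). Corollary~\ref{cor:exhaust} gives (i).
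\end{proof}

For \(A=\{a_1,a_2,\ldots\}\), we have
\(\Sh(K)=\{u:\inf_j|a_j^\top u|=0\}\). This proves \eqref{eq:series}.

For \(p\geq3\), shadows have a Euclidean description. Parametrize an open
hemisphere by taking \(a\) proportional to \((1,x)\), \(x\in\R^{p-1}\), and take
\(u\) proportional to \((-s,\theta)\) with \(\|\theta\|=1\). Then
\(a^\top u=0\) means \(\theta^\top x=s\), and \(\sigma\) has the same null sets
as \(\mathrm ds\,\mathrm d\theta\). Thus a compact subset of the hemisphere has
null shadow exactly when its image in \(\R^{p-1}\) has zero \emph{Favard
length}, that is, projects to a null set on almost every line.

\begin{corollary}[The boundary at finite length]\label{cor:length}
Let \(p\geq3\), and let \(K\subset\Sp\) be compact with
\(\mathcal H^1(K)<\infty\). Every probability measure on \(K\) is admissible if
and only if \(K\) is purely \(1\)-unrectifiable.
\end{corollary}

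\begin{proof}
By the Besicovitch--Federer theorem \cite[Theorem~18.1]{Ma95}, a Borel subset
of \(\R^{p-1}\) of finite length has zero Favard length if and only if it is
purely \(1\)-unrectifiable. Write \(K\) as a finite union of compact subsets of
open hemispheres. The charts above are bi-Lipschitz on these pieces, so
Theorem~\ref{thm:carrier} gives the assertion.
\end{proof}

\subsection{Individual measures}

An admissible measure may have full support. Nevertheless, it is always
assembled from pieces with null shadow.

\begin{theorem}[Admissible measure classes]\label{thm:classes}
For \(p\geq2\) and a probability measure \(\mu\) on \(\Sp\), the following are
equivalent.
\begin{enumerate}
\item Some admissible measure has the same null sets as \(\mu\).
\item There are compact sets \(K_n\) with \(\sigma(\Sh(K_n))=0\) and
  \(\mu(\bigcup_nK_n)=1\).
\end{enumerate}
\end{theorem}

\begin{proof}
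To prove that (i) implies (ii), we may assume that \(\mu\) is itself
admissible. The sets \(F_j=\{I_\mu\leq j\}\) satisfy \(\sigma(F_j)\to1\), and
\(\int V_{F_j}\dd\mu\leq j\) by \eqref{eq:duality}. Define
\[
  K_n=\{a:V_{F_j}(a)\leq nj2^j\text{ for all }j\geq1\}.
\]
Lower semicontinuity makes \(K_n\) compact, and Markov's inequality gives
\(\mu(K_n^c)\leq1/n\). Its shadow is null by Corollary~\ref{cor:exhaust}.

Conversely, assume (ii) and let \(\mu_n\) be the restriction of \(\mu\) to
\(K_n\). Since \(I_{\mu_n}\) is finite almost everywhere, there is
\(t_n\geq1\) with \(\sigma\{I_{\mu_n}>t_n\}\leq2^{-n}\). By the Borel--Cantelli
lemma, the normalization of \(\sum_n2^{-n}t_n^{-1}\mu_n\) is admissible. It has
the same null sets as \(\mu\).
\end{proof}

The \emph{phase projection} of \(\mu\) on a two-plane \(P\) is the law of the
direction, modulo \(\pi\), of the orthogonal projection of \(a\sim\mu\) onto
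\(P\). By \cite[Proposition~7.2]{Liu}, it is singular for almost every \(P\)
when \(\mu\) is admissible, and hence whenever \(\mu\) satisfies the conditions
of Theorem~\ref{thm:classes}. The converse fails.

\begin{example}[Singular projections with no admissible part]
Let \(p\geq3\). Falconer \cite{Fal}, extending \cite{Ni}, constructed a null set
in \(\R^{p-1}\) such that every point \(x\) lies on an affine hyperplane
contained in that set apart from \(x\). Enlarge it to a Borel null set, and
lift it by central projection to a symmetric null set
\(\mathcal N\subset\Sp\). Let \(Z\) be the Borel set of directions \(a\) such
that almost every point of the subsphere \(a^\perp\cap\Sp\) lies in
\(\mathcal N\). Almost every \(u\) is orthogonal to some point of \(Z\). The
Jankov--von Neumann selection theorem \cite[Theorem~18.1]{Kec} provides a
measurable choice \(\varphi(u)\) of such a point. Let \(\mu\) be the law of
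\(\varphi(U)\).

For fixed \(a\) and a Haar plane \(P\), the line \(P\cap a^\perp\) is uniform
in \(a^\perp\). By Fubini's theorem, for almost every \(P\) the phase projection
of \(\mu\) is carried by a quarter-turn of \(\mathcal N\cap P\), and this set has
zero length. So almost every phase projection is singular. However,
\(\mu(K)\leq\sigma(\Sh(K))\) for every compact \(K\). By
Theorem~\ref{thm:classes}, \(\mu\) is singular with respect to every admissible
measure.
\end{example}

\section{The Dini--Nikodym construction}\label{sec:construction}

\subsection{Historical placement}\label{sec:history}

Nikodym \cite{Ni} found a subset of full measure in a square, each point of
which lies on a line that meets the subset nowhere else. Theorem~\ref{thm:main}
asks for a quantitative form of this avoidance. Finiteness of \(V_E(a)\) is a
Dini condition: it says that the relative densities of \(E\) in the belts
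\(B(a,2^{-k})\) are summable. Measures of neighborhoods of truncated Nikodym
sets have recently been studied by Altaf \cite{Al}. Here a single set \(E\) must
work at all scales and along each entire line, including the part near its
marked point.

Our building block is the digit form of the Perron tree, as used by Sawyer
\cite{Sa} and Keich \cite{Kei}. We take a ratio slightly larger than \(1/2\), so
that the lines cover one strip while being compressed outside a wider one. We
then repeat the construction in narrower and narrower strips.

\subsection{A tree that covers and compresses}

\begin{lemma}[Covering tree]\label{lem:tree}
For each integer \(N\geq8\), there are a set \(\Lambda_N\) of at most \(4^N\)
affine functions on \(\R\) and a number
\(\delta_N\in[4^{-N},256\cdot4^{-N}]\) with the following properties.
\begin{enumerate}
\item \(|\xi(s)|\leq3(1+|s|)\) for all \(\xi\in\Lambda_N\) and \(s\in\R\).
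\item If \(|s|\leq1/2\) and \(|y|\leq1\), then \(|y-\xi(s)|\leq\delta_N\) for
  some \(\xi\in\Lambda_N\).
\item If \(|s|\geq1\) and \(R\geq1\), the closed \(R\delta_N|s|\)-neighborhood
  of \(\{\xi(s):\xi\in\Lambda_N\}\) has length at most \(CR|s|/N\), where
  \(C\) is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(q=1/2+1/N\leq5/8\) and \(\tau_k=\min\{-1+2k/N,1\}\). Let \(\Lambda_N\)
consist of the functions
\begin{equation}\label{eq:digits}
  \xi(s)=\sum_{k=0}^{2N-1}d_kq^k(1-\tau_ks),
  \qquad d_k\in\{-1,1\}.
\end{equation}
Set \(\delta_N=2q^{2N-1}=4^{1-N}(1+2/N)^{2N-1}\). This lies in the stated range
because \(4e^4<256\). Property (i) follows from \(\sum_kq^k\leq8/3\).

For (ii), fix \(|s|\leq1/2\) and write \(b_k=q^k(1-\tau_ks)\). Then
\(q^k/2\leq b_k\leq3q^k/2\), and
\[
  \frac{1-\tau_ks}{1-\tau_{k+1}s}\leq1+\frac2N=2q .
\]
Hence \(b_k\leq2b_{k+1}\). Any number in \([-2b_k,2b_k]\) can be moved into
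\([-b_k,b_k]\subset[-2b_{k+1},2b_{k+1}]\) by subtracting \(b_k\) or \(-b_k\).
Starting from \(|y|\leq1\leq2b_0\) and choosing the signs in turn, we end with
a remainder of size at most \(b_{2N-1}\leq\delta_N\).

For (iii), choose \(0\leq j\leq N\) with \(|1/s-\tau_j|\leq1/N\). For
\(k\geq j\),
\[
  |1-\tau_ks|\leq|s|\,\frac{1+2(k-j)}N .
\]
The terms of \eqref{eq:digits} with \(k\geq j\) thus have total size at most
\(C|s|q^j/N\). The sum of the earlier terms takes at most \(2^j\) values. The
required length is therefore at most
\[
  2^{j+1}\bigl(C|s|q^j/N+R\delta_N|s|\bigr)
  \leq2Ce^2|s|/N+512R|s|2^{-N},
\]
which proves (iii).
\end{proof}

\subsection{Iteration in shrinking strips}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
First let \(p=3\). Identify the antipodal pair
\(\pm(1,t,y)/\sqrt{1+t^2+y^2}\) with \((t,y)\in\R^2\). In these coordinates,
\begin{equation}\label{eq:chart}
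  \mathrm d\sigma=(2\pi)^{-1}(1+t^2+y^2)^{-3/2}\dd t\dd y .
\end{equation}
Fix an integer \(N\geq10\). No constant below depends on \(N\). Set
\[
  L=256,\qquad M=4L,\qquad N_n=(2L)^nN,\qquad
  r_0=1,\qquad r_{n+1}=\delta_{N_n}r_n .
\]
Since \(\delta_{N_n}\leq256\cdot4^{-10}=1/(4M)\), we have
\(Mr_{n+1}\leq r_n/4\).

\smallskip\noindent\emph{Step 1: the lines.}
A \emph{chain} is a sequence \((J_n,\xi_n)_{n\geq0}\) in which
\(J_0=[-1/2,1/2]\), each \(J_{n+1}\) is one of the \(M\) equal closed
subintervals of \(J_n\), and \(\xi_n\in\Lambda_{N_n}\). Given a chain, let
\(t_n\) be the center of \(J_n\), and put
\[
  s_n(t)=M^n(t-t_n),
  \qquad
  \ell_n(t)=\sum_{i<n}r_i\,\xi_i(s_i(t)).
\]
We have \(|s_{n+1}|\leq M(|s_n|+1/2)\), and so
\begin{equation}\label{eq:growth}
  1+|s_{n+1}|\leq M(1+|s_n|).
\end{equation}
Thus \(r_n(1+|s_n|)\) decreases by a factor of at least four at each step. By
Lemma~\ref{lem:tree}(i), \(\ell_n\) converges to an affine function \(\ell\),
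and
\begin{equation}\label{eq:tail}
  |\ell(t)-\ell_n(t)|\leq4r_n(1+|s_n(t)|).
\end{equation}
Taking \(n=0\) shows that \(\ell(t)=\alpha+\beta t\) with
\(|\alpha|,|\beta|\leq4\). Associate with the chain the unit vector \(a\) in the
direction of \((\alpha,\beta,-1)\). Then \(a^\top u=0\) on the graph of
\(\ell\), and in general
\begin{equation}\label{eq:normal}
  |a^\top u|\geq\frac{|y-\ell(t)|}{6\sqrt{1+t^2+y^2}} .
\end{equation}
Let \(K_0\) be the closure of the set of all these vectors.

\smallskip\noindent\emph{Step 2: the shadow contains a fixed rectangle.}
Let \(|t|\leq1/2\) and \(|y|\leq1\). Choose nested intervals \(J_n\ni t\), so
that \(|s_n(t)|\leq1/2\) for every \(n\). If \(|y-\ell_n(t)|\leq r_n\), as is
the case for \(n=0\), then Lemma~\ref{lem:tree}(ii) supplies \(\xi_n\) with
\(|y-\ell_{n+1}(t)|\leq r_{n+1}\). The resulting chain has \(\ell(t)=y\). Hence
\(\Sh(K_0)\) contains \([-1/2,1/2]\times[-1,1]\).

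\smallskip\noindent\emph{Step 3: the exceptional set.}
Let \(G_n\) consist of the points \((t,y)\) such that, for some chain,
\begin{equation}\label{eq:Gn}
  |s_n(t)|\geq1,
  \qquad
  |y-\ell_{n+1}(t)|\leq9Mr_{n+1}|s_n(t)|,
\end{equation}
and also \(|s_n(t)|\leq2M\) if \(n\geq1\). These conditions involve only the
first \(n+1\) entries of the chain, so \(G_n\) is closed.

By Lemma~\ref{lem:tree}(iii) with \(R=9M\), the vertical section of \(G_0\) at
\(|t|\geq1\) has length at most \(C|t|/N\). The density in \eqref{eq:chart} is
at most \(|t|^{-3}\) there, so \(\sigma(G_0)\leq C/N\).

For \(n\geq1\), there are \(M^n\) choices of \(J_n\), each of which determines
the earlier intervals. The number of choices of \(\xi_0,\ldots,\xi_{n-1}\) is
at most \(\prod_{i<n}4^{N_i}\leq L^n/r_n\). Once these are fixed, \(t\) lies in
an interval of length \(4M^{1-n}\). For each such \(t\), the union over
\(\xi_n\) of the intervals in \eqref{eq:Gn} has length at most \(Cr_n/N_n\),
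again by Lemma~\ref{lem:tree}(iii). Since \(M\) is absolute, the area of
\(G_n\) is at most
\[
  M^n\cdot\frac{L^n}{r_n}\cdot4M^{1-n}\cdot\frac{Cr_n}{N_n}
  \leq\frac{C\,2^{-n}}N .
\]
Therefore \(E_0=\R^2\setminus\bigcup_nG_n\), viewed as a symmetric subset of
the sphere, has \(\sigma(E_0)\geq1-C/N\).

\smallskip\noindent\emph{Step 4: the potential.}
Fix a chain, with line \(\ell\) and vector \(a\). For every \(t\) other than the
common point of the \(J_n\), there is a least index \(n=n(t)\) with
\(|s_n(t)|\geq1\). If \(n\geq1\), then \(|t|<1\) and \(|s_{n-1}(t)|<1\). In
that case \(t\) lies in an interval of length \(2M^{1-n}\), and
\(|s_n(t)|\leq2M\) by \eqref{eq:growth}.

Write \(\langle t\rangle=\sqrt{1+t^2}\) and \(n=n(t)\). By \eqref{eq:growth} and
\eqref{eq:tail}, \(|\ell(t)-\ell_{n+1}(t)|\leq8Mr_{n+1}|s_n(t)|\). If
\((t,y)\in E_0\), the second inequality in \eqref{eq:Gn} must fail, and so
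\[
  |y-\ell(t)|\geq Mr_{n+1}|s_n(t)|\geq r_{n+1}\langle t\rangle .
\]
Splitting the following integral at \(|y-\ell(t)|=\langle t\rangle\) gives
\[
  \int_{\{y:(t,y)\in E_0\}}
  \frac{\mathrm dy}{(1+t^2+y^2)\,|y-\ell(t)|}
  \leq\frac{2\log(1/r_{n+1})+\pi}{\langle t\rangle^2}
  \leq\frac{CN_n}{\langle t\rangle^2},
\]
because \(\log(1/r_{n+1})\leq(N_0+\cdots+N_n)\log4\). Integrate in \(t\) and use
\eqref{eq:chart} and \eqref{eq:normal}. Since \(M^{-n}N_n=2^{-n}N\),
\[
  V_{E_0}(a)\leq CN_0+C\sum_{n\geq1}M^{1-n}N_n\leq CN .
\]
The bound extends to \(K_0\) by lower semicontinuity.

\smallskip\noindent\emph{Step 5: the whole sphere.}
Choose rotations \(Q_1,\ldots,Q_m\), independent of \(N\), such that the images
of the rectangle in Step~2 cover \(\mathbb S^2\). Put \(K=\bigcup_iQ_iK_0\) and
\(E=\bigcap_iQ_iE_0\). Then \(\Sh(K)=\mathbb S^2\), \(\sigma(E)\geq1-C/N\), and
\(V_E\leq CN\) on \(K\). Taking \(N\) to be a sufficiently large multiple of
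\(1/\varepsilon\), rounded up, proves the assertion for \(p=3\).

For \(p>3\), place \(K\) in \(\R^3\subset\R^p\). Its shadow is \(\Sp\). Let
\(u'\) denote the projection of \(u\) onto \(\R^3\), and replace \(E\) by
\(\{u:u'\neq0,\ u'/\|u'\|\in E\}\). The direction of \(U'\) is uniform and
independent of \(\|U'\|\). So the probability of the event is unchanged, and
its potential on \(K\) is multiplied by the finite constant
\(\mathbb E\|U'\|^{-1}\). The statements about \(I_\mu\) follow from
\eqref{eq:duality}.
\end{proof}

\section{Entropy covers and their dimensional boundary}\label{sec:entropy}

Theorem~\ref{thm:classes} describes admissible measures up to a change of
density. The next condition also takes the density into account. Call \(\mu\)
\emph{enclosable} if, for every \(\varepsilon>0\), there is an open set
\(\Omega\subset\Sp\) with \(\sigma(\Sh(\Omega))<\varepsilon\) and
\begin{equation}\label{eq:enclose}
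  \int\log^+\frac1{\dist(a,\Sp\setminus\Omega)}\,\mu(\mathrm da)<\infty .
\end{equation}
The distance from \(a\) to \(u^\perp\cap\Sp\) is at most
\(\sqrt2\,|a^\top u|\). Hence
\begin{equation}\label{eq:gap}
  \dist(a,\Sp\setminus\Omega)\leq\sqrt2\,|a^\top u|
  \qquad\text{whenever }u\notin\Sh(\Omega).
\end{equation}

\begin{proposition}[Enclosure is sufficient]\label{prop:enclose}
For \(p\geq2\), every enclosable probability measure is admissible.
\end{proposition}

\begin{proof}
Let \(E=\Sp\setminus\Sh(\Omega)\). By \eqref{eq:gap} and
Lemma~\ref{lem:belts}, \(V_E\) is at most a constant multiple of one plus the
integrand in \eqref{eq:enclose}. Thus \(\int_EI_\mu\dd\sigma<\infty\), while
\(\sigma(E)>1-\varepsilon\).
\end{proof}

This is the mechanism behind the gluing criterion \cite[Theorem~8.6]{Liu}. For
a measure satisfying that criterion, take \(\Omega\) to be the union of a small
neighborhood of finitely many clusters and the doubled balls around the
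remaining ones.

\subsection{An exact criterion on the circle}

\begin{theorem}[Entropy characterization]\label{thm:circle}
For a probability measure \(\mu\) on \(\mathbb S^1\), the following are
equivalent.
\begin{enumerate}
\item \(\mu\) is admissible.
\item For every \(\varepsilon>0\), there are countably many disjoint arcs
  \(Q_j\) such that
  \[
    \sum_j\mu(Q_j)=1,\qquad
    \sum_j\sigma(Q_j)<\varepsilon,\qquad
    \sum_j\mu(Q_j)\log\frac1{\mu(Q_j)}<\infty .
  \]
\item \(\mu\) is enclosable.
\end{enumerate}
\end{theorem}

\begin{proof}
Write \(a=e^{2\pi iy}\) and \(u=ie^{2\pi ix}\) with \(x,y\in\T=\R/\Z\), so that
\(|a^\top u|=|\sin2\pi(x-y)|\). Denote Lebesgue measure on \(\T\) by
\(|\cdot|\).

Assume (i), and let \(0<\varepsilon<1\). Choose \(\lambda\) so that
\(E=\{x:I_\mu\leq\lambda\}\) has \(|E^c|<\varepsilon/2\). Let \(D_k(y)\) be the
half-open dyadic arc of length \(2^{-k}\) containing \(y\). By
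\eqref{eq:dyadic},
\[
  \sum_{k\geq0}2^k|E\cap D_k(y)|\leq4\pi V_E(y).
\]
Let \(\tau(y)\) be the first \(k\) for which the summand is less than \(1/2\).
Then \(\tau\leq8\pi V_E\), and so \(\int\tau\dd\mu\leq8\pi\lambda\) by
\eqref{eq:duality}.

Let \(Q_j\) be the maximal dyadic arcs in which \(E\) has relative measure less
than \(1/2\). They are disjoint, and their total length is at most
\(2|E^c|<\varepsilon\). Their union is \(\{\tau<\infty\}\), which carries
\(\mu\). With \(w_j=\mu(Q_j)\), the inequality \(w\log(z/w)\leq z\) gives
\[
  \sum_jw_j\log\frac1{w_j}
  \leq\sum_jw_j\log\frac1{|Q_j|}+\sum_j|Q_j|
  \leq(\log2)\int\tau\dd\mu+1<\infty .
\]
This proves (ii).

Assume (ii), discard the arcs with \(w_j=0\), and let \(\Omega\) be the union
of the open \(\varepsilon w_j\)-neighborhoods of the \(Q_j\) in \(\T\). Then
\(|\Omega|<3\varepsilon\). The shadow consists of two rotated copies of
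\(\Omega\), so it has measure less than \(6\varepsilon\). On \(Q_j\), the
integrand in \eqref{eq:enclose} is at most \(\log^+(1/(\varepsilon w_j))\).
Finite entropy therefore gives (iii). Finally, (iii) implies (i) by
Proposition~\ref{prop:enclose}.
\end{proof}

\begin{remark}[The secant condition]
Lifting a measure on \(\R/\pi\Z\) to a half-circle turns the secant integral of
\cite[Equation~(3.1)]{Liu} into \(I_\mu\). Thus (ii) characterizes the measures
in the third problem of that paper. In any dimension,
\cite[Corollary~8.3]{Liu} reduces admissibility to the secant condition for a
finite weighted phase measure on almost every two-plane. Hence \(\mu\) is
admissible exactly when almost all those measures, once normalized, satisfy
(ii). The covers in this criterion may depend on the plane.
\end{remark}

\subsection{Failure in higher dimensions}

\begin{theorem}[An admissible arrangement with no enclosure]\label{thm:noenclose}
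For every \(p\geq3\), there is an admissible measure
\(\mu=\sum_jw_j\delta_{a_j}\) such that every open set \(\Omega\) satisfying
\eqref{eq:enclose} has \(\sigma(\Sh(\Omega))=1\).
\end{theorem}

\begin{proof}
For \(j\geq1\), let \(K_j,E_j\) be given by Theorem~\ref{thm:main}(i) with
\(\varepsilon=2^{-j}\), and put \(\rho_j=\exp(-8^j)\). Since \(K_j\) has full
shadow, there is a Borel map \(\psi_j\) from \(\Sp\) into a finite
\(\rho_j\)-net of \(K_j\) with \(|\psi_j(u)^\top u|\leq\rho_j\). Let \(\mu_j\) be
the law of \(\psi_j(U)\), and set \(\mu=3\sum_{j\geq1}4^{-j}\mu_j\). Then
\[
  \sum_j4^{-j}\int_{E_j}I_{\mu_j}\dd\sigma\leq C\sum_j2^{-j}<\infty .
\]
Almost every \(u\) lies in all but finitely many \(E_j\). Each \(I_{\mu_j}\) is
finite almost everywhere, because \(\mu_j\) has finite support. Hence \(\mu\) is
admissible.

Suppose that the integral in \eqref{eq:enclose} has a finite value \(D\). For
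\(u\notin\Sh(\Omega)\), \eqref{eq:gap} gives
\(\dist(\psi_j(u),\Sp\setminus\Omega)\leq\sqrt2\rho_j\). Consequently
\[
  D\geq3\cdot4^{-j}(8^j-1)\{1-\sigma(\Sh(\Omega))\}
\]
for every \(j\). Let \(j\to\infty\).
\end{proof}

\section{Energy and capacity obstructions}\label{sec:energy}

\subsection{Equal energies with opposite behavior}

By a \emph{pair energy} of \(\mu\) we mean an integral
\(\iint\kappa(\|a-b\|)\,\mu(\mathrm da)\,\mu(\mathrm db)\), where
\(\kappa:[0,2]\to[0,\infty]\) is Borel.

\begin{theorem}[A homometric pair]\label{thm:homometric}
Let \(p\geq2\) and \(0<\eta<1\). There are probability measures \(\mu,\mu'\) on a
great circle of \(\Sp\) with the following properties.
\begin{enumerate}
\item \(\mu\) is supported on a compact set of zero length, and is admissible.
\item \(\mu'\) has a density at least \(1-\eta\) with respect to normalized arc
  length, and \(I_{\mu'}(u)=\infty\) for every \(u\).
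\item Every pair energy takes the same value at \(\mu\) and at \(\mu'\).
\end{enumerate}
\end{theorem}

\begin{proof}
Identify the great circle with \(\T\). Let \(\mathcal A\) be the Banach algebra
of real functions on \(\T\) with
\(\|h\|_{\mathcal A}=\sum_k|\widehat h(k)|<\infty\). For \(h\in\mathcal A\), let
\(h^\sharp\in\mathcal A\) have Fourier coefficients \(|\widehat h(k)|\). Write
\(D_mg(x)=g(mx)\) for positive integers \(m\). We claim that
\begin{equation}\label{eq:product}
  \bigl\|(h\,D_mg)^\sharp-h^\sharp D_m(g^\sharp)\bigr\|_{\mathcal A}
  \longrightarrow0
  \qquad(m\to\infty)
\end{equation}
for all \(g,h\in\mathcal A\). If \(h\) is a trigonometric polynomial of degree
less than \(m/2\), the difference is zero, since each frequency of the product
arises in only one way. Replacing \(h\) by \(h'\) changes the difference by at
most \(2\|h-h'\|_{\mathcal A}\|g\|_{\mathcal A}\) in norm. The claim follows by
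density.

Let \(N\geq17\) be prime, let \(\chi\) be the Legendre symbol modulo \(N\), and
put
\[
  \Delta(x)=\{1-N\dist(x,\Z)\}_+,
  \qquad
  g(x)=\sum_{j=0}^{N-1}\{1+\chi(j)\}\,\Delta(x-j/N).
\]
The coefficients of \(\Delta\) are nonnegative and summable, vanish at the
nonzero multiples of \(N\), and satisfy \(\widehat\Delta(0)=1/N\). Thus
\(g\in\mathcal A\) is a probability density. Gauss sums have modulus
\(\sqrt N\), so \(|\widehat g(k)|=\sqrt N\,\widehat\Delta(k)\) for \(k\neq0\).
That is,
\begin{equation}\label{eq:flat}
  g^\sharp=1-N^{-1/2}+\sqrt N\,\Delta\geq1-N^{-1/2}.
\end{equation}
The identity \(\sum_j\chi(j)\chi(j+1)=-1\) gives
\(\sum_j\{1-\chi(j)\}\{1-\chi(j+1)\}=N-1\). The indices \(j=0\) and \(j=-1\)
together contribute at most two. Hence \(\chi(j)=\chi(j+1)=-1\) for at least
\((N-3)/4\geq N/5\) indices. For each of them, \(g\) vanishes on
\([j/N,(j+1)/N]\). Therefore \(|\supp g|\leq4/5\).

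Choose primes \(N_n\geq17\) such that the numbers \(\gamma_n=2N_n^{-1/2}\) have
sum less than \(\eta\), and let \(g_n\) be the corresponding densities. Starting
from \(h_0=1\), define probability densities
\[
  h_n=\frac{h_{n-1}\,D_{m_n}g_n}{\int_\T h_{n-1}\,D_{m_n}g_n}.
\]
For bounded measurable \(f,g\), Fej\'er's lemma states that
\(\int f\,D_mg\to\int f\int g\). Thus the denominator tends to one as
\(m_n\to\infty\). Apply the same lemma to the indicators of the supports, and
use \eqref{eq:product} and \eqref{eq:flat}. We can then choose \(m_n\) so large
that
\[
  |\supp h_n|\leq\tfrac9{10}|\supp h_{n-1}|,
  \qquad
  h_n^\sharp\geq(1-\gamma_n)h_{n-1}^\sharp .
\]
For the second inequality we use that \(h_{n-1}^\sharp\) is bounded away from
zero, which holds by induction.

Each \(h_n^\sharp\) has integral one, so the second inequality gives
\(\|h_n^\sharp-h_{n-1}^\sharp\|_1\leq2\gamma_n\). Hence \(h_n^\sharp\) converges
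in \(L^1\) to a probability density that is at least
\(\prod_n(1-\gamma_n)\geq1-\eta\). Let \(\mu'\) have this density, and let
\(\mu\) be a weak limit point of \(h_n(x)\dd x\). The supports of the \(h_n\)
decrease, so \(\mu\) is supported on a compact null set. Passing to the limit
gives \(|\widehat\mu(k)|=\widehat{\mu'}(k)\) for all \(k\). The difference of
two independent samples therefore has the same law for \(\mu\) as for \(\mu'\),
which proves (iii).

A compact set of zero length has null shadow \cite[Corollary~8.8]{Liu}, so
\(\mu\) is admissible. For any \(u\), the function \(a\mapsto a^\top u\) is
Lipschitz and has a zero on the great circle. Its reciprocal is thus not
integrable in arc length, and \(I_{\mu'}(u)=\infty\).
\end{proof}

\subsection{Smooth changes of coordinates}

Mattila \cite{Ma86} constructed a compact planar set of zero Favard length
whose image under a smooth diffeomorphism of a neighborhood has positive Favard
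length. Theorem~\ref{thm:carrier} transfers this to admissibility.

\begin{corollary}[No invariant capacity]
There are a compact set \(K\subset\mathbb S^2\) and a smooth diffeomorphism
\(\Phi\) from a neighborhood of \(K\) onto an open subset of \(\mathbb S^2\) such
that every probability measure on \(K\) is admissible, but \(\Phi_\#\mu\) is
inadmissible for some probability measure \(\mu\) on \(K\).
\end{corollary}

\begin{proof}
Move Mattila's example to a hemisphere by the chart preceding
Corollary~\ref{cor:length}. Then \(K\) has null shadow and \(\Phi(K)\) does not.
Apply Theorem~\ref{thm:carrier} to both sets, and pull back an inadmissible
measure from \(\Phi(K)\).
\end{proof}

In particular, the compact subsets of \(\mathbb S^2\) on which all probability
measures are admissible are not the compact null sets of any Riesz capacity or
Hausdorff measure.

\section{Discussion and open problems}

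The absolutely convergent form of \eqref{eq:beta} has an exact geometric limit.
Compact sets with null shadow are the only compact sets on which it holds for
all measures, and their countable unions carry every admissible measure. On the
circle, entropy decides which measures on those unions are admissible. In
higher dimensions, Theorem~\ref{thm:main} supplies a further way to converge: a
random hyperplane may pass extremely close to the arrangement while seeing
very little of its mass.

For \(p\geq3\), our geometric description of individual measures is only up to
a change of density, and the exact criterion is plane-wise. We leave three
questions.

\begin{enumerate}[label=\arabic*.]
\item For \(p\geq3\), describe the admissible densities in
  Theorem~\ref{thm:classes} without passing to two-planes.
\item Estimate \(\sup_\mu\sigma\{I_\mu=\infty\}\), over probability measures on
  a compact set \(K\), in terms of the geometry of \(K\). This quantity vanishes
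  exactly when \(\sigma(\Sh(K))\) does, but for \(p\geq3\) it has no positive
  lower bound in terms of \(\sigma(\Sh(K))\).
\item Decide whether Theorem~\ref{thm:homometric} remains true for
  rotation-invariant energies of \(k\) points, for each fixed \(k\geq3\).
\end{enumerate}

\end{document}
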